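\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Cr}{\mathrm{Cr}}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title{Counting the optimal decision rules for the discursive dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A committee of odd size $n$ must decide on the conjunction of two premisses. Its members judge the premisses independently and with a common competence, and a rule is scored by a weighted sum of its probabilities of a false positive and of a false negative. We show that there are $(4/3)^{3n^2/8+O(n)}$ admissible (anonymous, symmetric and monotone) rules, and that exactly $(n^4+20n^2+72n+99)/48$ of them are the unique optimum for some competence and some weight. The formula rests on an arithmetical fact: for real $q>1$, no number is a sum of two integer powers of $q$ in three different ways. For a conjunction of any fixed number $s\ge2$ of premisses, the corresponding count is asymptotic to a positive constant times $n^{2s}$.
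\end{abstract}

{\small\textbf{Keywords}: Discursive dilemma, truth tracking, enumeration of voting rules, square ice, sparse polynomials.}

\section{Introduction}

\subsection{Statement of the problem}

A court must convict when two premisses $P$ and $Q$ both hold. A majority of the judges may accept $P$, and a majority may accept $Q$, while only a minority accepts both. This is the \emph{doctrinal paradox}, or \emph{discursive dilemma}. It shows that an appeal to the majority does not settle the verdict, so that some definite rule has to be chosen.

Alabert, Farr\'e and Montes \cite{AFM} make this choice by optimisation. They call a rule \emph{admissible} if it treats the premisses symmetrically and never reacts against additional support for them. Each of the $n$ voters is right on each premiss with probability $\theta>\frac12$, independently, and false positives and false negatives receive weights $w$ and $1-w$. For each pair $(\theta,w)$, they determine the admissible rule of least loss.

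Different parameters select different rules, and the pattern is irregular. Already for $w=\frac12$, the order in which the voting results change their verdict as $\theta$ varies obeys a simple law up to $n=11$ and violates it at $n=13$ \cite[Example 4.11]{AFM}. Ties can also occur, and they are left aside in that paper. We therefore ask: \emph{how many of the admissible rules can the criterion ever select?}

The answer turns out to be a polynomial. For odd $n$, exactly
\[
\frac{n^4+20n^2+72n+99}{48}
\]
rules are the unique optimum for some $(\theta,w)$ (Theorem \ref{thm:count}). They are a very small part of the admissible rules, whose number is $(4/3)^{3n^2/8+O(n)}$ (Theorem \ref{thm:adm}).

The difficulty lies in the ties. Each class of voting results defines a curve in the parameter plane, along which both verdicts are equally good, and the optimal rules correspond to the regions between these curves. Any point common to three curves would lower the count. We prove that there is no such point, whatever the size of the committee (Theorem \ref{thm:three}).

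With a conjunction of $s\ge3$ premisses, triple points do exist. We show that they are rare enough to give an asymptotic formula of order $n^{2s}$ for each fixed $s$ (Theorem \ref{thm:many}).

\subsection{Related literature}

\textbf{Truth-tracking.}
The paradox is due to Kornhauser and Sager \cite{KS}, and its logical formulation to List and Pettit \cite{LP}. List \cite{List} and Bovens and Rabinowicz \cite{BR} compare the reliability of the classical procedures. The loss function used here comes from Alabert and Farr\'e \cite{AF}. The closest work is \cite{AFM}, from which we take the model and the description of the optimum at fixed parameters. That paper counts the voting tables, generates the admissible rules by computer, and gives a necessary condition for a rule to be optimal. We shall see that this condition is not sufficient once $n\ge7$.

\textbf{Enumeration of rules.}
Freixas and Zwicker \cite{FZ} count anonymous rules whose ballots are linearly ordered. Here the four ballots are only partially ordered. The resulting poset of tables is one of the five-colour tetrahedral posets of Striker \cite{Striker}, who reports that no product formula is known for its order ideals. Our encoding of rules is a variant of her arrays, and of the height functions of alternating sign matrices \cite{EKLP}. The growth constant comes from Lieb's solution of square ice \cite{Lieb,DKKMT}. We also use the familiar device of reflecting a height function across a level set; see \cite{BHM}. A geometric relative of our main problem is the count of linear dichotomies of a square grid \cite{KLB}, which is also of order $n^4$, but where multiple coincidences abound.

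\textbf{Sparse polynomials.}
A tie between two classes is a root of a polynomial with three or four terms. The factorisations of these polynomials were studied by Ljunggren \cite{Ljunggren}, with a correction by Mills \cite{Mills}, and by Schinzel \cite{Schinzel62} in his work on powers in arithmetic progression. Ljunggren's theorem is applied in \cite{Rank1} to common roots of trinomials. We borrow his method, which consists in replacing a factor by its reciprocal, and for more premisses we add Schinzel's passage to several variables \cite{Schinzel69}. We do not know of an earlier statement of Theorem \ref{thm:three}.

\subsection{Organisation of the paper}

Section \ref{sec:adm} counts the admissible rules. Section \ref{sec:model} recalls the model and turns our question into one about crossings of curves. The exact count and the theorem on ties are in Section \ref{sec:main}, and Section \ref{sec:many} deals with more premisses. Section \ref{sec:concl} discusses the scope of the results. An appendix contains one technical proof and two elementary counts.

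\section{The set of admissible rules}\label{sec:adm}

Throughout the paper, $n\ge3$ is odd and $N:=n+1$. A \emph{table} $(x,y,z,t)$ lists the numbers of votes for $P\wedge Q$, $P\wedge\neg Q$, $\neg P\wedge Q$ and $\neg P\wedge\neg Q$, so that $x+y+z+t=n$. A table increases when one voter changes one answer from false to true, and these moves generate a partial order. A \emph{rule} maps tables to $\{0,1\}$, where $1$ means that the conjunction is accepted.

\begin{definition}[\cite{AFM}]
A rule $r$ is \emph{admissible} if it is order-preserving and $r(x,y,z,t)=r(x,z,y,t)$ for all tables. We write $\Adm(n)$ for the number of admissible rules.
\end{definition}

A \emph{height function} on a subset of $\Z^2$ is an integer-valued function whose values at adjacent points differ by exactly $1$. Put
\[
\Delta:=\{(y,z)\in\Z^2:\ 0\le z\le y,\ y+z\le N\},\qquad E:=\{(y,z)\in\Delta:\ y+z=N\}.
\]

\begin{proposition}\label{pr:height}
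Admissible rules are in bijection with the height functions $h$ on $\Delta$ that vanish on $E$. The correspondence is
\[
r(x,y,z,t)=1\iff x-t>h(y,z)\qquad(y\ge z).
\]
\end{proposition}

\begin{proof}
Fix $v=(y,z)$ with $y,z\ge0$ and $d:=N-y-z\ge1$. The tables over $v$ form a chain, along which $x-t$ takes the values $1-d,3-d,\dots,d-1$. An order-preserving rule is described on this chain by a unique threshold $h(v)\in\{-d,2-d,\dots,d\}$. Set $h(v)=0$ when $d=0$.

Let $v'=(y+1,z)$. If $d=1$, then $|h(v)-h(v')|=1$ automatically. If $d\ge2$, the moves
\[
(x,y,z,t)<(x,y+1,z,t-1)<(x+1,y,z,t-1)
\]
merge the tables over $v$ and $v'$ into one chain, on which $x-t$ runs through all integers from $1-d$ to $d-1$. The two thresholds define an order-preserving rule on this chain if and only if $|h(v)-h(v')|=1$. The same holds for $v'=(y,z+1)$, and every generating move belongs to one of these merged chains.

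Conversely, a height function vanishing on $y+z=N$ satisfies $|h(v)|\le d$ and $h(v)\equiv d\pmod2$, so its values are legitimate thresholds. Finally, $r$ is symmetric if and only if $h(y,z)=h(z,y)$. No lattice edge crosses the diagonal, so symmetric height functions correspond to height functions on $\Delta$.
\end{proof}

Let $Z_{k,l}$ be the number of height functions on $\Z^2$, up to an additive constant, whose increments have periods $(k,0)$ and $(0,l)$. These are the configurations of square ice on the $k\times l$ torus. Lieb's theorem \cite{Lieb}, of which a complete proof is given in \cite[Theorem 1]{DKKMT}, states that, along even integers,
\begin{equation}\label{eq:lieb}
\lim_{k\to\infty}\lim_{l\to\infty}Z_{k,l}^{1/(kl)}=(4/3)^{3/2}.
\end{equation}

\begin{theorem}\label{thm:adm}
For two premisses and odd $n$,
\[
3^{-N/2}\,(4/3)^{3N^2/8}\le\Adm(n)\le 6^N\,(4/3)^{3N^2/8}.
\]
\end{theorem}

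\begin{proof}
Let $H$ be the number of all height functions on $\Delta$, up to an additive constant. We prove that
\begin{equation}\label{eq:twosteps}
6^{-N}H\le(4/3)^{3N^2/8}\le H\qquad\text{and}\qquad \Adm(n)\le H\le3^{N/2}\Adm(n).
\end{equation}

The lines on which $y$, $z$, $y+z$ or $y-z$ is a multiple of $N$ cut the plane into triangles, obtained from $\Delta$ by successive reflections. Every lattice edge lies in a closed triangle, and the map $\pi$ that folds $\Z^2$ onto $\Delta$ is periodic under $2N\Z^2$. If $k$ and $l$ are multiples of $2N$, the rectangle $[0,k]\times[0,l]$ consists of $m=4kl/N^2$ triangles. Hence $Z_{k,l}\le H^m$.

Normalise $h(0,0)=0$. The boundary of $\Delta$ has $N$ horizontal steps, with two possible increments each, and $N$ diagonal steps, with three each. So some boundary function $\beta$ has at least $6^{-N}H$ extensions to $\Delta$. Prescribe $\beta\circ\pi$ on the lines, choose an extension in each of the $m$ triangles, and repeat periodically. This gives $Z_{k,l}\ge(6^{-N}H)^m$. Taking $m$-th roots and using (\ref{eq:lieb}), we get the first half of (\ref{eq:twosteps}).

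For the second half, $\Adm(n)\le H$ follows from Proposition \ref{pr:height}. Up to a constant, there are at most $3^{N/2}$ possible restrictions $\gamma$ of a height function to $E$. It suffices to show that none has more extensions than a constant function.

All values of $\gamma$ have the same parity. If $\gamma$ is not constant, let $E_0$ be the set where it is minimal, and put $c:=1+\min\gamma$. Given an extension $h$, replace $h$ by $2c-h$ on those connected components of $\{h\ne c\}$ that meet $E_0$. We have $h<c$ on these components, so they contain no other point of $E$. The result is a height function that extends $\gamma+2\cdot\mathbf 1_{E_0}$. The set $\{h=c\}$ is unchanged, so the operation is injective. After finitely many repetitions $\gamma$ becomes constant.
\end{proof}

\section{Probabilistic model and optimal rules}\label{sec:model}

\subsection{Probabilistic model}

We describe the model of \cite{AFM} directly for a conjunction $P_1\wedge\dots\wedge P_s$, with $s\ge2$. A table now records the numbers of ballots of each of the $2^s$ kinds. An admissible rule is order-preserving and invariant under permutations of the premisses.

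The $ns$ individual answers are independent, and each is correct with probability $\theta\in(\frac12,1)$. For $0<w<1$, the loss of an admissible rule is
\[
L_w(r):=w\,\mathbb P_r(\mathrm{FP})+(1-w)\,\mathbb P_r(\mathrm{FN}).
\]
Here $\mathbb P_r(\mathrm{FN})$ is the probability of $r=0$ when all premisses are true, and $\mathbb P_r(\mathrm{FP})$ is the probability of $r=1$ when exactly one is false. By symmetry, it does not matter which one.

\begin{definition}
A rule is \emph{strictly optimal} at $(\theta,w)$ if it is the only minimiser of $L_w$ among admissible rules. We denote by $\Opt_s(n)$ the number of rules that are strictly optimal at some $(\theta,w)$. The two constant rules are included.
\end{definition}

The \emph{class} of a table $T$ is the multiset $A(T)=\{a_1,\dots,a_s\}$, where $a_i$ is the number of votes against $P_i$. All $\binom{n+s}{s}$ multisets with entries in $\{0,\dots,n\}$ occur. For $s=2$, the class $\{a,b\}$ is the class $(\rho,\alpha)=(n-a-b,|a-b|)$ of \cite{AFM}. Put
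\[
g_A(X):=\sum_{a\in A}X^a,\qquad \eta:=\frac{\theta}{1-\theta},\qquad q:=\eta^2,\qquad \kappa:=s\,\eta^n\,\frac{1-w}{w}.
\]
The pair $(q,\kappa)$ runs over $(1,\infty)\times(0,\infty)$. For $s=2$, the next lemma is Lemmas 4.3 and 4.4 of \cite{AFM} in these coordinates.

\begin{lemma}\label{lem:opt}
An admissible rule minimises $L_w$ if and only if it equals $1$ on the classes with $g_A(q)<\kappa$ and $0$ on those with $g_A(q)>\kappa$. The minimiser is unique if and only if no class has $g_A(q)=\kappa$.
\end{lemma}

\begin{proof}
Let $\mathbb P_0(T)>0$ be the probability of $T$ when all premisses are true. When only $P_i$ is false, this probability is multiplied by $\eta^{2a_i-n}$. Averaging over $i$,
\[
L_w(r)=1-w+\frac{w}{s\eta^n}\sum_{r(T)=1}\mathbb P_0(T)\big(g_{A(T)}(q)-\kappa\big).
\]
The rules defined by $g_A(q)<\kappa$ and by $g_A(q)\le\kappa$ are both admissible, and the two claims follow.
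\end{proof}

\subsection{Crossings}

Call a set $S$ of classes a \emph{segment at $q$} if $g_A(q)<g_B(q)$ for all $A\in S$ and $B\notin S$. By Lemma \ref{lem:opt}, $\Opt_s(n)$ is the number of sets that are segments at some $q>1$.

We regard each class $A$ as the curve $\kappa=g_A(q)$. A \emph{crossing} consists of an unordered pair of distinct classes and a value $q>1$ at which their curves meet. The polynomials $g_A$ are distinct, so the number $\Cr_s(n)$ of crossings is finite.

Suppose that $S$ is a segment somewhere. The values of $q$ at which this happens form an open set; let $q_0$ be its infimum. If $q_0>1$, then $S$ is a segment immediately to the right of $q_0$, but not at $q_0$. Therefore
\[
\max_{A\in S}g_A(q_0)=\min_{B\notin S}g_B(q_0)=:\kappa_0,
\]
and we say that $S$ is \emph{born} at the point $(q_0,\kappa_0)$.

\begin{lemma}\label{lem:births}
The number $\Opt_s(n)$ equals $\binom{n+s}{s}+1$ plus the number of sets that are born at some point. At most $\Cr_s(n)$ sets are born.
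\end{lemma}

\begin{proof}
The curves have a fixed strict order on some interval $(1,1+\varepsilon)$, so exactly $\binom{n+s}{s}+1$ sets have $q_0=1$. Suppose that $m$ curves pass through a point. A set born there consists of the curves below the point, together with the $j$ lowest of these $m$ curves immediately to its right, where $1\le j\le m-1$. The point accounts for $\binom m2\ge m-1$ crossings.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:count}
For two premisses and every odd $n\ge3$,
\[
\Opt_2(n)=1+\binom{n+2}{2}+\frac{(n^2-1)(n^2-3)}{48}=\frac{n^4+20n^2+72n+99}{48}.
\]
\end{theorem}

We shall show that every crossing gives birth to a rule of its own. This needs two facts: two curves meet at most once, and three curves never meet at one point. The first is elementary.

\begin{lemma}\label{lem:two}
Let $a\le b$ and $c\le d$ be two distinct pairs of non-negative integers, named so that $b>d$, or $b=d$ and $a>c$. The polynomial $F=X^a+X^b-X^c-X^d$ has a zero in $(1,\infty)$ if and only if
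\begin{equation}\label{eq:nested}
a<c\le d<b\qquad\text{and}\qquad a+b<c+d.
\end{equation}
In that case this zero is unique and simple, and $F$ has no zero in $(0,1)$.
\end{lemma}

\begin{proof}
If $a\ge c$, then $F>0$ on $(1,\infty)$. Otherwise $a<c\le d<b$, and the coefficients of $F$ have two changes of sign. Since $F(1)=0$, Descartes' rule gives exactly two positive zeros, counted with multiplicity. As $F$ is positive near $0$ and near $\infty$, the second zero exceeds $1$ if and only if $F'(1)=a+b-c-d<0$.
\end{proof}

The second fact is arithmetical. For a Laurent polynomial $U$, write $\overline U(X):=U(1/X)$. Let $\langle U,V\rangle$ be the scalar product of the coefficient vectors, that is, the constant term of $U\overline V$. The next lemma is the device of Ljunggren \cite{Ljunggren}, applied at once to all polynomials with a given root.

\begin{lemma}\label{lem:hat}
Let $q>1$ be a zero of an integer polynomial whose highest and lowest non-zero coefficients are $\pm1$. To each non-zero $U\in\Z[X]$ with $U(q)=0$ one can assign $\hat U\in\Z[X]$ so that:
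\begin{enumerate}[a)]
\item $\hat U$ has the same highest term and the same lowest term as $U$;
\item $\hat U(1/q)=0$ and $\hat U(1)=\pm U(1)$;
\item $\hat UV=U\hat V$ and $\hat U\,\overline{\hat V}=U\overline V$. In particular, $\langle\hat U,\hat V\rangle=\langle U,V\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
The monic minimal polynomial $M$ of $q$ has integer coefficients, $M(0)=\pm1$ and $M(1)\ne0$, and it divides $U$ in $\Z[X]$. Put
\[
\Phi(X):=\frac{M(0)\,X^{\deg M}M(1/X)}{M(X)},\qquad \hat U:=\Phi\,U.
\]
Then $\hat U$ is the product of $U/M$ and an integer polynomial vanishing at $1/q$. The other claims follow from $\Phi(0)=\Phi(\infty)=1$, $\Phi(1)=M(0)$ and $\Phi\overline\Phi=1$.
\end{proof}

\begin{theorem}\label{thm:three}
Let $q>1$ be real. No number has three different representations $q^a+q^b$ with integers $a\le b$.
\end{theorem}

\begin{proof}
Suppose there are three. Multiplying by a power of $q$, we make the least exponent equal to $0$. By Lemma \ref{lem:two}, the three pairs are $\{0,m\}$, $\{a,b\}$ and $\{c,d\}$, with
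\[
0<a<c\le d<b<m\qquad\text{and}\qquad m<a+b.
\]
The polynomials
\[
F:=1+X^m-X^a-X^b,\qquad K:=X^a+X^b-X^c-X^d
\]
vanish at $q$ and at $1$. They satisfy $\langle F,F\rangle=4$, $\langle K,K\rangle\le6$ and $\langle F,K\rangle=-2$. We apply Lemma \ref{lem:hat} to both.

The extreme terms of $\hat F$ are $1$ and $X^m$. Its other coefficients have sum $-2$, and their squares have sum $2$. Hence
\[
\hat F=1+X^m-X^e-X^f,\qquad 0<e<f<m.
\]
The extreme terms of $\hat K$ are $X^a$ and $X^b$. Its other coefficients have sum $-2$, and their squares have sum at most $4$. So no coefficient of $\hat K$ exceeds $1$. The equality $\langle\hat F,\hat K\rangle=-2$ says that the coefficients of $X^e$ and $X^f$ in $\hat K$ add up to $2$. Both must then equal $1$, and in particular
\[
a\le e<f\le b.
\]

Now compare the coefficients of $X^b$ in $F\overline F=\hat F\,\overline{\hat F}$. The positive differences between exponents of $F$ are
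\[
m,\quad b,\quad a,\quad m-a,\quad m-b,\quad b-a.
\]
The last four are less than $b$, because $m<a+b$. Thus $X^b$ occurs in $F\overline F$, with coefficient $-1$. For $\hat F$ the differences are
\[
m,\quad f,\quad e,\quad m-e,\quad m-f,\quad f-e,
\]
and again the last four are less than $b$. This forces $f=b$.

It follows that $e+f\ge a+b>m$. By Lemma \ref{lem:two}, $\hat F$ has no zero in $(0,1)$. This contradicts $\hat F(1/q)=0$.
\end{proof}

The statement fails for negative ratios. The real root $q$ of $X^3-X+1$ satisfies $1+q^4=q+q^6=q^9+q^{10}$.

\begin{proof}[Proof of Theorem \ref{thm:count}]
Consider a crossing of $A$ and $B$ at $q_0$. By Lemma \ref{lem:two}, we may name the classes so that $g_A<g_B$ on $(1,q_0)$ and $g_A>g_B$ on $(q_0,\infty)$. Let $S$ consist of $B$ and all the curves below the crossing point. By Theorem \ref{thm:three} no third curve passes through this point, so $S$ is a segment immediately to the right of $q_0$. It is not a segment at any $q\le q_0$, since it contains $B$ and omits $A$. Hence $S$ is born at this point.

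Distinct crossings lie at distinct points, again by Theorem \ref{thm:three}. Lemma \ref{lem:births} now gives $\Opt_2(n)=1+\binom{n+2}2+\Cr_2(n)$. Finally, $\Cr_2(n)$ is the number of solutions of (\ref{eq:nested}) in $\{0,\dots,n\}$. This number is $(n^2-1)(n^2-3)/48$, as computed in the appendix.
\end{proof}

We can also describe the ties. Call an admissible rule \emph{compact} if it is constant on each class.

\begin{corollary}\label{cor:ties}
For two premisses and odd $n$, the following hold.
\begin{enumerate}[a)]
\item At any $(\theta,w)$, at most four compact rules minimise the loss, and each of them is strictly optimal at some nearby parameters. Hence Theorem \ref{thm:count} also counts the compact rules that are optimal somewhere when ties are allowed.
\item For $w=\frac12$, exactly $(n^2-1)/8$ classes change their verdict as $\theta$ varies, and no two do so at the same competence. Exactly $(n^2+7)/8$ rules are strictly optimal for this weight and some $\theta$.
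\item Exactly $\binom{n+2}2+1$ rules are strictly optimal for some $w$ and some $\theta\ge2-\sqrt2$.
\end{enumerate}
\end{corollary}

\begin{proof}
a) At most two curves pass through $(q,\kappa)$, and only the verdicts on their classes are free. If there are two, they cross transversally, so all four combinations of verdicts occur in the adjacent regions. The case of at most one curve is immediate.

b) Here $\kappa=2\eta^n$, so the class $\{a,b\}$, with $a\le b$, is tied when $\eta^{2a}+\eta^{2b}=\eta^n+\eta^n$. The two pairs of exponents differ, because $n$ is odd. By Lemma \ref{lem:two}, a tie occurs if and only if $b>n/2$ and $a+b<n$. The verdict then changes just once, from $1$ to $0$. There are $1+2+\dots+\frac{n-1}2$ such classes. Two of them cannot be tied together, by Theorem \ref{thm:three} with ratio $\eta$.

c) The condition means $q\ge2$. Under (\ref{eq:nested}) we then have $q^a+q^b>2q^{b-1}\ge q^c+q^d$, so there are no crossings in this range.
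\end{proof}

\begin{example}\label{ex:small}
For $n=3,5,7,9$, the theorem gives $12$, $33$, $83$ and $186$ rules.

Proposition 5.1 of \cite{AFM} shows that an optimal rule accepting $(\rho,\alpha)$ also accepts $(\rho,\alpha-2)$. The number of compact rules with this property is $\mathrm{Fib}_{n+4}-1$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$ start the Fibonacci sequence (see the appendix). For the same committee sizes this gives $12$, $33$, $88$ and $232$. Comparing the two formulae, the property characterises the optimal compact rules for $n=3,5$, and for no larger odd $n$. \qed
\end{example}

\section{More than two premisses}\label{sec:many}

For $s=3$, the curves of $\{0,1,4\}$, $\{0,3,3\}$ and $\{2,2,3\}$ meet at $q=\frac{1+\sqrt5}2$, so the preceding count does not carry over. It does remain valid to first order.

For $p\in[0,1]^{2s}$, put
\[
\varphi_p(u):=\sum_{i=1}^s\big(e^{up_i}-e^{up_{s+i}}\big).
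\]
Let $\nu(p)$ be the number of zeros of $\varphi_p$ in $(0,\infty)$, with $\nu(p)=0$ if $\varphi_p\equiv0$. A non-zero sum of $2s$ real exponentials has at most $2s-1$ real zeros, and $\varphi_p(0)=0$. Thus $\nu\le2s-2$.

\begin{theorem}\label{thm:many}
Fix $s\ge2$, and let $\zeta_s:=\int_{[0,1]^{2s}}\nu(p)\,dp$. As $n\to\infty$ through odd values,
\[
\Opt_s(n)\sim\frac{\zeta_s}{2\,(s!)^2}\,n^{2s}.
\]
Moreover, $\frac{s-1}{4s-2}\le\zeta_s\le s-1$.
\end{theorem}

For $s=2$, Theorem \ref{thm:count} corresponds to $\zeta_2=\frac16$, which is the lower bound. The place of Theorem \ref{thm:three} is taken by the next lemma, whose proof is in the appendix.

\begin{lemma}\label{lem:generic}
Let $R:=4(s^2+3s)+2$. Suppose that the $2s$ entries $e_1,\dots,e_{2s}$ of two classes $A$ and $B$ satisfy no relation $\sum v_ie_i=0$ with integers $v_i$ and $0<\sum|v_i|\le R$. If $q>1$ satisfies
\[
g_A(q)=g_B(q)\qquad\text{and}\qquad g_A(1/q)\ne g_B(1/q),
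\]
then no third curve passes through $(q,g_A(q))$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Call $p\in(0,1)^{2s}$ \emph{generic} if its coordinates are linearly independent over $\mathbb Q$, and if $\varphi_p'(u)\ne0$ and $\varphi_p(-u)\ne0$ at every positive zero $u$ of $\varphi_p$.

Almost every $p$ is generic. Indeed, the Jacobians of $(\varphi_p(u),\varphi_p'(u))$ and of $(\varphi_p(u),\varphi_p(-u))$ with respect to $(p_1,p_2)$ are
\[
u^2(p_2-p_1)e^{u(p_1+p_2)}\qquad\text{and}\qquad2u^2\sinh\big(u(p_2-p_1)\big).
\]
In the region $u>0$, $p_1\ne p_2$, each of the two maps therefore vanishes on a manifold of dimension $2s-1$ in the variables $(p,u)$. Its projection to the $p$-space has measure zero.

Fix a generic $p$. Let $p^N$ have coordinates $\lfloor Np_i\rfloor/N$, and let $A=A_N(p)$ and $B=B_N(p)$ be the classes formed by the first $s$ and the last $s$ of the integers $\lfloor Np_i\rfloor$. Then
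\[
(g_A-g_B)(e^{u/N})=\varphi_{p^N}(u).
\]
These functions vanish at $0$ and converge to $\varphi_p$ locally uniformly, together with their derivatives. Since $\varphi_p'(0)\ne0$ and $p$ has a unique largest coordinate, their positive zeros stay in a compact subset of $(0,\infty)$ for large $N$. Consequently, for large $N$ there are exactly $\nu(p)$ of them, they are simple, and they converge to the positive zeros of $\varphi_p$.

Call a crossing \emph{productive} if no third curve passes through its point and some set is born there. We claim that, for large $N$, all crossings of $A$ and $B$ are productive.

Take zeros $u_N\to u_0$, and put $q_N:=e^{u_N/N}$. By genericity, the hypotheses of Lemma \ref{lem:generic} hold at $q_N$ for large $N$, so there is no third curve. After relabelling the coordinates, we may assume that $\varphi_p'(u_0)>0$ and $p_1<p_2$. Let $S$ consist of $B$ and the curves below the crossing point. It omits $A$, and it is a segment immediately to the right of $q_N$. We must show that it is not a segment at $e^{u/N}$ for any $0<u\le u_N$.

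There is $\delta\in(0,u_0)$, independent of $N$, such that $\varphi_{p^N}\le0$ on $[u_0-\delta,u_N]$ for large $N$. Since $B\in S$ and $A\notin S$, this excludes that interval. For smaller $u$, choose positive integers $i,j$, independent of $N$, with
\[
u_0-\delta<\frac{\log(i/j)}{p_2-p_1}<u_0.
\]
Let $D$ be obtained from $A$ by adding $i$ to $\lfloor Np_1\rfloor$ and subtracting $j$ from $\lfloor Np_2\rfloor$. This is a class for large $N$, and
\[
N\,(g_D-g_A)(e^{u/N})\longrightarrow u\,\big(i\,e^{up_1}-j\,e^{up_2}\big)
\]
locally uniformly. The limit is negative at $u_0$, so $D\in S$ for large $N$. It is positive at $u_0-\delta$, so $g_D-g_A$ vanishes between $e^{(u_0-\delta)/N}$ and $q_N$. As $D$ and $A$ differ in only two entries, Lemma \ref{lem:two} shows that there is no other zero in $(1,\infty)$. Hence $g_D>g_A$ at $e^{u/N}$ for all $0<u\le u_0-\delta$, and $S$ is not a segment there. The claim is proved.

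Let $\nu_N(p)$ be the number of productive crossings of $A_N(p)$ and $B_N(p)$. An unordered pair of distinct classes arises from at most $2(s!)^2$ of the cubes of side $1/N$ in $[0,1)^{2s}$. It arises from exactly that many unless some entry is repeated, which happens for $O(N^{2s-1})$ pairs. Lemma \ref{lem:births} gives
\[
\int\nu_N(p)\,dp\ \le\ \frac{2(s!)^2}{N^{2s}}\,\Opt_s(n)\ \le\ \int\nu(p^N)\,dp+O(1/N).
\]
Both integrands are bounded by $2s-2$ and converge to $\nu$ almost everywhere. The asymptotic formula follows by dominated convergence.

Finally, replacing every $p_i$ by $1-p_i$ changes $\varphi_p(u)$ into $e^u\varphi_p(-u)$. So $2\zeta_s$ is the mean number of non-zero real zeros, which is at most $2s-2$. With probability $\frac{s-1}{2s-1}$, the largest and the smallest coordinates lie in the same half of $p$. Then $\varphi_p$ has the same sign near $-\infty$ and near $+\infty$. For generic $p$ its zero at the origin is simple, so it has another real zero. This gives the lower bound.
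\end{proof}

\section{Conclusions and discussion}\label{sec:concl}

With two premisses, symmetry and monotonicity allow a number of rules that is exponential in $n^2$. The optimisation criterion reduces this to about $n^4/48$, even when neither the competence nor the weight is specified. By Corollary \ref{cor:ties}, all but $\binom{n+2}2+1$ of these rules are strictly optimal only for competences below $2-\sqrt2\approx0.586$.

Some convention on ties is necessary. When a class is tied, its tables may receive different verdicts at no cost, and this produces further minimisers. Our formula counts the unique optima or, equivalently for two premisses, the compact ones. It uses equal competences and independent answers throughout.

We have not obtained an exact formula for $\Adm(n)$, nor a closed form for $\zeta_s$ when $s\ge3$. Another remaining question is the largest number of classes that can be tied together for $s$ premisses. Theorem \ref{thm:three} shows that it is $2$ for $s=2$.

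\section*{Appendix}

$\bullet$ \emph{Proof of Lemma \ref{lem:generic}:}

Order the entries as $e_1<\dots<e_{2s}$, and write
\[
F:=g_A-g_B=\sum_i\epsilon_iX^{e_i}\quad(\epsilon_i=\pm1),\qquad \sigma:=e_1+e_{2s}.
\]
Let $D\ne A$ be a class with $g_D(q)=g_A(q)$, and put $K:=g_A-g_D$. We show that $D=B$, using Lemma \ref{lem:hat}.

\emph{Step 1: $\hat F=\pm X^\sigma\overline F$.}
The differences $e_i-e_j$, $i\ne j$, are distinct, so $F\overline F=\hat F\,\overline{\hat F}$ has $2s(2s-1)$ non-constant terms. Since $\langle\hat F,\hat F\rangle=2s$, it follows that $\hat F$ has exactly $2s$ terms, with coefficients $\pm1$. The differences between its exponents are exactly the $e_i-e_j$, each occurring once.

The extreme exponents of $\hat F$ are $e_1$ and $e_{2s}$. For any other exponent $f$, write $f-e_1=e_i-e_j$ and $e_{2s}-f=e_k-e_l$. Adding, we get $e_{2s}+e_j+e_l=e_1+e_i+e_k$. This relation must be trivial, so $j=1$ or $l=1$. Thus $f=e_i$ or $f=\sigma-e_k$, with an index different from $1$ and $2s$.

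The two forms cannot both occur, because the difference $e_i+e_k-\sigma$ could equal some $e_{j'}-e_{l'}$ only through a non-trivial relation. So $\hat F$ has the exponents of $F$ or those of $X^\sigma\overline F$. The products of its coefficients in pairs are prescribed by $F\overline F$, whence $\hat F=\pm F$ or $\hat F=\pm X^\sigma\overline F$. The first case is excluded by $\hat F(1/q)=0\ne F(1/q)$.

\emph{Step 2: passing to several variables.}
From $\hat FK=F\hat K$ we obtain
\[
\overline FK=FJ,\qquad J:=\pm X^{-\sigma}\hat K.
\]
Here $K$ has at most $2s$ terms, and $J$ has at most $\langle K,K\rangle\le s+s^2$ terms. Form a graph on these terms, joining two of them when they contribute to the same power of $X$ in the expansion of $\overline FK-FJ$. The exponents of adjacent terms differ by $\pm e_i\pm e_j$.

Take the connected component of a term of $K$, say of exponent $k_0$. Let $K_0$ and $J_0$ be the parts of $K$ and $J$ in this component. Then $\overline FK_0=FJ_0$. Each exponent in the component can be written as $k_0+\sum v_ie_i$ with $\sum|v_i|\le2(s^2+3s)$. Replace the corresponding power of $X$ by $Y^v=Y_1^{v_1}\cdots Y_{2s}^{v_{2s}}$. This turns $K_0$ and $J_0$ into Laurent polynomials $\mathbf K\ne0$ and $\mathbf J$. Put
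\[
\mathbf F:=\sum_i\epsilon_iY_i,\qquad\overline{\mathbf F}:=\sum_i\epsilon_iY_i^{-1}.
\]
The substitution $Y_i=X^{e_i}$ sends $\overline{\mathbf F}\mathbf K-\mathbf F\mathbf J$ to zero. By the choice of $R$, it merges no two of its monomials. Hence $\overline{\mathbf F}\mathbf K=\mathbf F\mathbf J$.

The linear form $\mathbf F$ is prime in the ring of Laurent polynomials over $\mathbb C$. It does not divide $\overline{\mathbf F}$, as one sees by taking $\epsilon_iY_i=1$ for $i<2s$ and $\epsilon_{2s}Y_{2s}=1-2s$. Therefore $\mathbf F$ divides $\mathbf K$.

\emph{Step 3: conclusion.}
The Newton polytope of a product is the Minkowski sum of those of its factors. The polytope of $\mathbf K$ thus has the $(2s-1)$-dimensional simplex of $\mathbf F$ as a summand. It has at most $2s$ vertices, so it is itself a simplex of that dimension. In particular $K_0=K$, and $K$ has exactly $2s$ terms.

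Every Minkowski summand of a simplex, other than a point, is a positive homothetic copy of it \cite[Section 15.1]{Grunbaum}. So $\mathbf K=Y^v\sum_ic_iY_i^d$, with $d\ge1$ and all $c_i\ne0$. The form $\sum c_iY_i^d$ has at least four variables and defines a smooth projective hypersurface, so it is irreducible. It is then a constant multiple of $\mathbf F$, and we obtain $K=cX^kF$ for some integer $k$.

Since $K=g_A-g_D$ has $2s$ terms, its coefficients are $\pm1$ and its positive part is $g_A$. If $c=-1$, then $g_A=X^kg_B$, and a difference of two entries of $A$ equals a difference of two entries of $B$. This is excluded. So $c=1$ and $g_A=X^kg_A$, which gives $k=0$ and $D=B$. \qed

\medskip
$\bullet$ \emph{The number of crossings for two premisses (Theorem \ref{thm:count}):}

There are $\binom{n+2}4$ quadruples with $0\le a<c\le d<b\le n$. Grouping by $m=b-a$, and using that $n$ is odd, the number of those with $a+b=c+d$ is
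\[
\sum_{m=2}^n(n+1-m)\lfloor m/2\rfloor=\sum_{j=1}^{(n-1)/2}j\,(2n+1-4j)=\frac{(n^2-1)(2n+3)}{24}.
\]
The reflection $k\mapsto n-k$ exchanges the quadruples with $a+b<c+d$ and those with $a+b>c+d$. Hence
\[
\Cr_2(n)=\frac12\left[\frac{(n^2-1)(n^2+2n)}{24}-\frac{(n^2-1)(2n+3)}{24}\right]=\frac{(n^2-1)(n^2-3)}{48}.
\]

\medskip
$\bullet$ \emph{The Fibonacci count (Example \ref{ex:small}):}

For each $0\le b\le n$, a compact rule accepts the classes $\{a,b\}$ with $0\le a<\ell_b$, for some $\ell_b\le b+1$. Monotonicity and the additional condition together say that $\ell_{b-1}\ge\min(\ell_b+1,b)$ whenever $b\ge1$ and $\ell_b\ge1$.

Thus $\ell_b=b+1$ holds exactly for $b<d$, where $0\le d\le n+1$. From $b=d$ onwards, the values are at most $d$ and decrease strictly until they reach zero or the sequence ends. Their positive values form an arbitrary subset of $\{1,\dots,d\}$ with at most $n+1-d$ elements. The total is
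\[
\sum_{d+j\le n+1}\binom dj=\sum_{m=0}^{n+1}\mathrm{Fib}_{m+1}=\mathrm{Fib}_{n+4}-1.
\]

\end{document}
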